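\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Err}{Err}

\begin{document}

\title[Period estimation under a slowly varying envelope]{When Pell meets Ramanujan: sharp worst-case limits of period estimation under a slowly varying envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Wu proved that the Ramanujan periodic transform tolerates an unknown envelope that is close to one. We determine how much any method can gain from knowing that the envelope varies slowly. The signal is a normalized sum of $l$ sequences with integer periods at most $P$, where $l\ge 6$ is fixed. It is multiplied by one envelope with values in $[1/2,3/2]$ that changes by at most $\epsilon$ per sample, and it is observed in worst-case noise of small fixed root mean square. The number of samples needed to estimate the strengths of the periods to a small fixed accuracy is $\Theta(P^2)$ if $\epsilon\le cP^{-2}$, is $\Theta(P^4)$ if $P^{-2}\le\epsilon\le cP^{-3/2}$, and is infinite if $\epsilon\ge P^{-3/2}$. Here $c>0$ depends on $l$ and on the accuracy. The quartic lower bound is built from solutions of Pell's equation. The upper bounds are attained by one convex program, and the quartic one rests on the fact that Farey fractions in an arc of length $P^{-3/2}$ have distinct differences. For white Gaussian noise the same example gives a lower bound of order $P^{8/3}$, which we do not claim is sharp.
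\end{abstract}

\maketitle

\section{Introduction}

A periodic signal seldom reaches us with constant strength. The gain of a sensor may drift. In the Ramanujan de-shape algorithm of Chen and Wu \cite{CW}, the periodic pattern lies along the frequency axis of a spectrogram and is weighted by a spectral envelope. In such cases we record a product $E(n)y(n)$, where $y$ is a mixture of periodic components and $E$ is unknown, and we want the periods of $y$.

Chen and Wu show that their Ramanujan periodic transform (RPT) is robust to $E$. For a long record and a suitable penalty, it reports no spurious period, and it finds each period whose strength exceeds a threshold proportional to $\max_n|E(n)-1|$ \cite[Theorem 1]{CW}. The envelopes that motivate this theorem need not be close to one, but they vary slowly. One would therefore like to replace smallness by slowness.

An example shows what stands in the way. With $\vartheta=4\pi\sqrt3\,(2-\sqrt3)^7\approx 0.00216$, let
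\begin{equation}\label{eq:intro}
y(n)=\cos\Big(2\pi\frac{71}{41}n\Big)-\cos\Big(2\pi\frac{123}{71}n\Big),\quad
E(n)=1+\frac12\cos(\vartheta n)\cos(\sqrt3\,\vartheta n).
\end{equation}
This pair has three features.
\begin{enumerate}
\item[(F1)] The signal has the two periods $41$ and $71$. The envelope stays in $[1/2,3/2]$ and changes by less than $0.003$ per sample.
\item[(F2)] For all $|n|\le 10^4$, the product $Ey$ is within $0.01$ of a signal with no envelope and with the six periods $15,26,41,56,71,97$.
\item[(F3)] The pair belongs to an infinite family. When the largest period is $P$, the agreement lasts for order $P^4$ samples, although order $P^2$ samples resolve all the frequencies involved.
\end{enumerate}

How slow must the envelope be, and how long the record, for the periods to be determined? We answer both questions up to constants. Let $y$ be a normalized sum of $l\ge6$ sequences with periods at most $P$. Suppose that $|E-1|\le b\le1/2$, that $E$ changes by at most $\epsilon$ per sample, and that $N$ samples of $Ey$ are observed in arbitrary noise of root mean square at most $\eta\le 1$. For $P\ge 26$, Theorem \ref{thm:main} shows that the best worst-case error in the strengths of the periods has order
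\begin{align*}
&\eta+\min\{b,\ \epsilon P^{2}\} &&\text{if } 8P^2\le N\le (\eta/b)P^4,\\
&\eta+\min\{b,\ \epsilon P^{3/2}\} &&\text{if } N\ge 8P^4.
\end{align*}
The constants are absolute, except that the upper constant in the second line is polynomial in $l$.

Thus a threshold proportional to $b$, as in \cite{CW}, cannot be improved by any method at any length once $\epsilon\ge bP^{-3/2}$. For $bP^{-2}\ll\epsilon\ll bP^{-3/2}$ it can be improved, but at a small fixed noise level this takes order $P^4$ samples. To our knowledge, neither the exponent $4$ nor the exponent $3/2$ was known, from above or from below. Earlier work is discussed in Section \ref{sec:earlier}.

We fix some notation. Let $\T=\R/\Z$ and $e_s(n)=e^{2\pi i sn}$ for $s\in\T$ and $n\in\Z$. A \emph{polynomial} is a finite sum $f=\sum_s\hat f(s)e_s$, and its \emph{spectrum} is the support of $\hat f$. For $A\subset\T$ we put $f_A=\sum_{s\in A}\hat f(s)e_s$. For a finite interval $J\subset\Z$, such as $[N]=\{1,\dots,N\}$, we write
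\[
\norm{f}^2=\sum_s|\hat f(s)|^2,\qquad \norm{f}_J^2=\frac1{|J|}\sum_{n\in J}|f(n)|^2 .
\]
The unnormalized $\ell^2$ norm is $\norm{\cdot}_2$, and $\Lip(E)=\sup_n|E(n+1)-E(n)|$. The reduced denominator of a rational $x$ is $\den(x)$. From now on $c$ and $C$ are positive absolute constants, and $C_l$ is at most $C$ times a fixed power of $l$. They may change from line to line. We assume $P\ge26$ and $l\le P$; the second condition loses no generality.

Section \ref{sec:background} sets up the model and reviews related results. Section \ref{sec:algorithm} gives the algorithm, and Section \ref{sec:numerical} evaluates our examples numerically. The theorems and their proofs are in Section \ref{sec:theory}, and Section \ref{sec:discussion} lists what remains open.

\section{Mathematical background}\label{sec:background}

\subsection{Ramanujan subspaces and Farey fractions}

Let $\cF_P\subset\T$ be the set of fractions with denominator at most $P$. Distinct points of $\cF_P$ are at least $P^{-2}$ apart. The Ramanujan subspace $\mathcal R_p$ is spanned by the shifts of the $p$th Ramanujan sum. It consists of the real polynomials whose frequencies all have denominator exactly $p$ \cite{PPV}. Hence $\cM_P=\mathcal R_1\oplus\dots\oplus\mathcal R_P$ is the space of real polynomials with spectrum in $\cF_P$. Its restriction to $[N]$ is the column space of the dictionary used in \cite{CW,TV15}.

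\begin{definition}[Strength of a period]
For $y\in\cM_P$, define $a_y\in\R^P$ by
\[
a_y(p)=\Big(\sum_{\den(s)=p}|\hat y(s)|^2\Big)^{1/2}.
\]
\end{definition}

So $a_y(p)$ is the norm of the component of $y$ in $\mathcal R_p$. It is positive exactly for the intrinsic periods of \cite{CW}.

Our main external tool is the two-sided large sieve inequality. It follows from the cosecant form of Hilbert's inequality \cite[Theorem 1]{MV} by summing geometric series.

\begin{proposition}[Montgomery and Vaughan]
If the frequencies of a polynomial $f$ are at least $\delta$ apart in $\T$, then for every interval $J$,
\[
\big|\,\norm f_J^2-\norm f^2\big|\le \frac{\norm f^2}{\delta|J|}.
\]
\end{proposition}

We use two special cases:
\begin{align}
\tfrac78\norm f^2\le\norm f_J^2\le\tfrac98\norm f^2 &\quad\text{if $f$ has spectrum in $\cF_P$ and $|J|\ge8P^2$},\label{eq:ls1}\\
\norm f^2\le2\norm f_J^2 &\quad\text{if $f$ has spectrum in $\cF_{P^2}$ and $|J|\ge2P^4$}.\label{eq:ls2}
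\end{align}

\subsection{Envelope model}

Let $\cY_l\subset\cM_P$ be the set of $y$ with $\norm y=1$ that are sums of at most $l$ real periodic sequences, each with period at most $P$. The shapes of these sequences are arbitrary, so each may occupy the Ramanujan subspaces of all divisors of its period.

\begin{definition}[Minimax error]
Let $0<b\le1/2$, $\epsilon\ge0$ and $0\le\eta\le1$. An \emph{admissible record} of $y\in\cY_l$ is a vector $\tilde y=Ey+w$ on $[N]$, where $E$ and $w$ are real and
\[
\max_n|E(n)-1|\le b,\qquad \Lip(E)\le\epsilon,\qquad\norm w_{[N]}\le\eta .
\]
The \emph{minimax error} is $\Err(N)=\inf_{\tilde a}\sup_{y,\tilde y}\norm{\tilde a(\tilde y)-a_y}_2$. The infimum is over all maps $\tilde a:\R^N\to\R^P$, and the supremum is over all $y\in\cY_l$ and all their admissible records.
\end{definition}

An error bound $\tau$ gives a detection guarantee of the type in \cite{CW}. If we keep the periods with $\tilde a(p)>\tau$, then none is spurious, and every period with $a_y(p)>2\tau$ is kept.

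\subsection{Existing results}\label{sec:earlier}

Periodicity transforms go back to Sethares and Staley \cite{SS}. Dictionary methods based on Ramanujan sums and Farey fractions were developed in \cite{PPV,TV15,VP}. Tenneti and Vaidyanathan \cite{TV18} study the minimum data length without noise. Saidi and Atia \cite{SA} give coherence conditions for support recovery under additive noise. The guarantees in \cite{TV18,SA} do not allow an unknown envelope, and the envelope theorem of \cite{CW} does not use slow variation.

An unknown envelope is also an unknown gain, as in blind calibration. Chi \cite{Chi} recovers a line spectrum when the gain lies in a known random subspace. Li, Lee and Bresler \cite{LLB} prove generic identifiability, and Eldar, Liao and Tang \cite{ELT} treat line spectra; both works use several snapshots. We have one record and a worst-case gain, and the answer depends on the arithmetic of $\cF_P$.

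We borrow four ideas. Solving for the reciprocal of the gain makes calibration convex \cite{BPGD,LS}. The phase of a trigonometric polynomial determines it up to scale unless it has a zero-phase factor \cite{HLO}, and our examples are built around such factors. Sets with distinct differences were used for stable phase retrieval by Christ, Pineau and Taylor \cite{CPT}; Lemma \ref{lem:rigid} is a counterpart in which the phase is known and the modulus is not. Finally, Lemma \ref{lem:sidon} estimates a product of differences prime by prime, as Cilleruelo and C\'ordoba \cite{CC} do for lattice points on short arcs.

\section{Proposed algorithm}\label{sec:algorithm}

\subsection{What a real envelope leaves unchanged}

The envelope spreads each spectral line of $y$ into a band. Once the bands are wider than $P^{-2}$, they can cover neighboring points of $\cF_P$. For a complex gain nothing more could be done, since $e_s=e_{s-t}e_t$ turns one line into its neighbor.

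A real envelope is more rigid. Suppose that $f$ and $g$ are the parts of two competing signals in a short arc of frequencies, and that $g=Rf$ with $R$ real. Then
\[
g\bar f-f\bar g=0,
\]
and $R$ has disappeared. The frequencies in this equation are differences of two Farey fractions, so they are resolved after order $P^4$ samples. If the arc is shorter than $P^{-3/2}$, each nonzero difference comes from only one pair of fractions. The equation then splits into one equation for each pair. This is the source of both exponents.

\subsection{Calibrated periodic transform}

Algorithm \ref{alg} looks for a slowly varying correction $W$ that brings the record close to $\cM_P$. It is a convex quadratic program with $N+\dim\cM_P$ unknowns, and it needs neither $l$ nor $\eta$.

\begin{algorithm}[ht]
\caption{Calibrated periodic transform}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a record $\tilde y$ of length $N\ge 8P^2$, and $P$, $b$, $\epsilon$.
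\STATE Minimize $\norm{W\tilde y-z}_{[N]}$ over $z\in\cM_P$ and $W\in\R^N$ subject to
\[
(1+b)^{-1}\le W\le(1-b)^{-1},\qquad\Lip(W)\le4\epsilon .
\]
\STATE For any minimizer, output $\tilde a=a_z/\norm z$, or $\tilde a=0$ if $z=0$.
\end{algorithmic}
\end{algorithm}

\section{Numerical examples}\label{sec:numerical}

The numbers in this section come from the formulas in the proofs of Theorems \ref{thm:fast} and \ref{thm:pell}. No simulation is involved.

The first example is an exact ambiguity. The frequencies $1/91$, $1/84$ and $1/78$ form an arithmetic progression with difference $1/1092$. Therefore
\[
\Big(1+\frac12\cos\frac{2\pi n}{1092}\Big)\cos\frac{2\pi n}{84}
=\cos\frac{2\pi n}{84}+\frac14\cos\frac{2\pi n}{78}+\frac14\cos\frac{2\pi n}{91}
\]
for all $n$, and no record distinguishes the two descriptions.

The second example is the family containing \eqref{eq:intro}. In each row of Table \ref{tab}, a signal of norm one with two periods is multiplied by an envelope with values in $[1/2,3/2]$. By \eqref{eq:pellerror}, the product stays within $0.01$ of an unmodulated signal on an interval of at least the listed length, centered at $0$. The unmodulated signal has four more periods, each of strength greater than $0.08$.

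\begin{table}[ht]
\begin{tabular}{ccccc}
$j$ & true periods & additional periods & (largest period)$^2$ & length\\ \hline
3 & 41, 71 & 15, 26, 56, 97 & $9.4\times10^3$ & $2.0\times10^4$\\
4 & 153, 265 & 56, 97, 209, 362 & $1.3\times10^5$ & $3.9\times10^6$\\
5 & 571, 989 & 209, 362, 780, 1351 & $1.8\times10^6$ & $7.6\times10^8$
\end{tabular}
\medskip
\caption{The examples generated by $(2+\sqrt3)^j$.}\label{tab}
\end{table}

\section{Theoretical results}\label{sec:theory}

We prove four lemmas and a robustness theorem. We then construct the two obstructions and combine these results to find the minimax error.

Call $A\subset\T$ a \emph{Sidon set} if the differences $s-t$, over ordered pairs of distinct points of $A$, are all different. In that case the coefficient of $g\bar f$ at $s-t\neq0$ is the single product $\hat g(s)\overline{\hat f(t)}$, whenever $f$ and $g$ have spectra in $A$.

\begin{lemma}\label{lem:sidon}
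A subset of $\cF_P$ contained in an arc of length less than $\sqrt2\,P^{-3/2}$ is a Sidon set.
\end{lemma}

\begin{proof}
The arc is shorter than $1/2$, so we may regard its points as real numbers. If the set is not Sidon, it contains points $s_1<s_2\le s_3<s_4$ with $s_1+s_4=s_2+s_3$. Put $u=s_2-s_1$, $v=s_3-s_1$ and $d=s_4-s_1=u+v$. We show that $d\ge\sqrt2\,P^{-3/2}$.

For a prime power $Q$, the set $H_Q=\{x\in\mathbb Q: Q\nmid\den(x)\}$ is an additive group. With $\Lambda$ the von Mangoldt function,
\begin{equation}\label{eq:mangoldt}
\log\den(x)=\sum_{Q:\ x\notin H_Q}\Lambda(Q).
\end{equation}

Suppose first that $u<v$. Let $n_Q$ of the four points lie outside $H_Q$, and let $m_Q$ of the four numbers $u,v,v+u,v-u$ lie outside $H_Q$. We claim that $m_Q\le\frac32n_Q$. This is clear if $n_Q=0$ or $n_Q\ge3$. The linear relation excludes $n_Q=1$. If $n_Q=2$, two of the points lie in $H_Q$, and so does their difference. Up to sign, that difference is one of the four numbers, so $m_Q\le3$. By \eqref{eq:mangoldt}, the product of the denominators of the four numbers is at most $(P^4)^{3/2}$. Hence
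\[
P^{-6}\le uv(v+u)(v-u)\le d^4/4 .
\]

Now suppose that $u=v$, so that $s_1,s_2,s_4$ is a progression. If $u\notin H_Q$, then at least two of its three terms lie outside $H_Q$, unless $s_1,s_4\in H_Q$ and $s_2\notin H_Q$. The exception forces $2u\in H_Q$, so it can occur only when $Q$ is the exact power of $2$ dividing $\den(u)$. By \eqref{eq:mangoldt}, $\den(u)^2\le2P^3$. Thus $d=2u\ge\sqrt2\,P^{-3/2}$.
\end{proof}

The next lemma says that a slow envelope acts almost separately on separated groups of frequencies. From now on let $I=\Z\cap[N/4,3N/4]$, so that $|I|\ge N/4$ for $N\ge4$.

\begin{lemma}\label{lem:local}
Let $N\ge8P^2$ and $1/N\le\Delta\le1$. Let $y,y'$ have spectra in $\cF_P$, with $\norm y=1$. Suppose that $R:[N]\to\R$ satisfies $\Lip(R)\le\epsilon$ and $\norm{y'-Ry}_{[N]}\le\eta$.
\begin{enumerate}
\item[(a)] If sets $A_j\subset\cF_P$ cover both spectra and are at mutual distance at least $\Delta$, then
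\[
\Big(\sum_j\norm{y'_{A_j}-Ry_{A_j}}_I^2\Big)^{1/2}\le C(\eta+\epsilon/\Delta).
\]
\item[(b)] If $N\ge8P^4$ and $D\subset\cF_P$ is at distance at least $\Delta$ from the spectrum of $y$, then $\norm{y'_D}\le C(\eta+\epsilon/\Delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $h=y'-R(1)y$. Since $|R-R(1)|\le N\epsilon$, inequality \eqref{eq:ls1} gives
\begin{equation}\label{eq:h}
\norm h\le2\eta+4N\epsilon .
\end{equation}
Let $\psi(n)=\max\{0,\min\{1,4n/N,4(N-n)/N\}\}$, and let $B=\psi\,(R-R(1))$, extended by zero. Both are supported in $[N]$. We have $\psi=1$ on $I$, $\Lip(\psi)\le4/N$ and $\Lip(B)\le5\epsilon$. Moreover,
\begin{equation}\label{eq:split}
\psi\,(y'-Ry)=\psi h-By .
\end{equation}
We smooth with the Jackson kernel
\[
\kappa(k)=\frac{3\Delta}8\Big(\frac{\sin(\pi\Delta k/4)}{\pi\Delta k/4}\Big)^4,\qquad k\in\Z .
\]
By Poisson summation, $\sum_k\kappa(k)=1$, and the Fourier transform of $\kappa$ vanishes at distance at least $\Delta/2$ from $0$. Also $\sum_k|k|\kappa(k)\le C/\Delta$.

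Let $V$ be supported in $[N]$. Then $V-V(\cdot-k)$ is bounded by $|k|\Lip(V)$ and is supported on two intervals of length $N$. Apply \eqref{eq:ls1} on these intervals and average over $k$ with weights $\kappa(k)$. For $x,x'$ with spectra in $\cF_P$, we obtain
\begin{align}
\norm{(V-\kappa*V)x}_2&\le C\sqrt N\,\Delta^{-1}\Lip(V)\norm x,\label{eq:smooth1}\\
\sum_n|(V-\kappa*V)\,x\,x'|&\le CN\Delta^{-1}\Lip(V)\norm x\norm{x'}.\label{eq:smooth2}
\end{align}

(a) Put
\[
u_j=\psi\,(y'_{A_j}-Ry_{A_j})=\psi h_{A_j}-By_{A_j},\qquad
\tilde u_j=(\kappa*\psi)h_{A_j}-(\kappa*B)y_{A_j}.
\]
The Fourier transform of $\tilde u_j$ vanishes at distance at least $\Delta/2$ from $A_j$. So the $\tilde u_j$ are orthogonal in $\ell^2(\Z)$. Apply \eqref{eq:smooth1} to each $h_{A_j}$ and $y_{A_j}$, and also to $h$ and $y$. Both $(\sum_j\norm{u_j-\tilde u_j}_2^2)^{1/2}$ and $\norm{\sum_j(u_j-\tilde u_j)}_2$ are then at most
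\[
Z:=C\sqrt N\,\Delta^{-1}(\norm h/N+\epsilon)\le C\sqrt N(\eta+\epsilon/\Delta),
\]
where we used \eqref{eq:h} and $N\Delta\ge1$. Hence
\[
\Big(\sum_j\norm{u_j}_2^2\Big)^{1/2}\le\Big\lVert\sum_j\tilde u_j\Big\rVert_2+Z\le\Big\lVert\sum_ju_j\Big\rVert_2+2Z\le\sqrt N\eta+2Z .
\]
Restricting each $u_j$ to $I$ proves (a).

(b) Put $x=y'_D=h_D$. The frequencies of $y\bar x$ are at distance at least $\Delta$ from $0$, so $\sum_n(\kappa*B)y\bar x=0$. Multiply \eqref{eq:split} by $\bar x$ and sum over $n$. By \eqref{eq:ls1} and \eqref{eq:smooth2},
\[
\Big|\sum_n\psi h\bar x\Big|\le CN(\eta+\epsilon/\Delta)\norm x .
\]
The sum on the left equals $\sum_{s,t}\hat h(s)\overline{\hat x(t)}\Psi(s-t)$, where $\Psi(\xi)=\sum_n\psi(n)e_\xi(n)$. Its diagonal part is $\Psi(0)\norm x^2\ge N\norm x^2/4$.

The second differences of $\psi$ have absolute sum at most $16/N$. Summing by parts twice gives $|\Psi(\xi)|\le1/(N\xi^2)$ for $0<|\xi|\le1/2$. So, for each $s\in\cF_P$,
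\[
\sum_{t\in\cF_P\setminus\{s\}}|\Psi(s-t)|\le\frac{2P^4}N\sum_{k\ge1}k^{-2}\le1 .
\]
By Schur's test, the off-diagonal part is at most $\norm h\norm x$ in modulus. Thus $\norm x\le C(\eta+\epsilon/\Delta)+4\norm h/N$, and \eqref{eq:h} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:product}
If $F$ and $h$ have Sidon spectra and $F$ has at most $l$ terms, then $\norm{Fh}^2\ge\norm F^2\norm h^2/(2l)$.
\end{lemma}

\begin{proof}
We may assume $\norm F=\norm h=1$. The polynomials $|F|^2-1$ and $|h|^2-1$ have mean zero. By the Sidon property, their squared norms are $1-\sum_s|\hat F(s)|^4\le1-1/l$ and $1-\sum_s|\hat h(s)|^4\le1$. By Cauchy--Schwarz, the mean of $|F|^2|h|^2$ is at least $1-\sqrt{1-1/l}\ge1/(2l)$.
\end{proof}

The last lemma recovers the moduli of the coefficients in one group up to a factor. It also shows that two groups have nearly the same factor.

\begin{lemma}\label{lem:rigid}
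Let $A$ and $A'$ be finite Sidon sets, each contained in an arc of length less than $1/4$. Let $f,g$ have spectra in $A$, and let $F,G$ have spectra in $A'$. Suppose that $f$ and $F$ have at most $l$ terms each, that $\norm f=\norm F=1$, and that
\[
\norm{g\bar f-f\bar g}\le\theta,\qquad\norm{G\bar F-F\bar G}\le\theta,\qquad\norm{gF-fG}\le\theta .
\]
Then $\big\lVert\,|\hat g|-\norm G\,|\hat f|\,\big\rVert_2\le C_l\theta$.
\end{lemma}

The moduli cannot be dropped. If $f=e_s+e_t$ and $g=\mu e_s+\bar\mu e_t$, then $g\bar f$ is real for every complex $\mu$. Pairs close to this one need a separate argument.

\begin{proof}
We write $O(\theta)$ for a number or polynomial whose modulus or norm is at most $C_l\theta$. Multiplication by $f$ or $F$ preserves this class, since $|f|,|F|\le\sqrt l$ pointwise.

\emph{Step 1: one group.} Put $M(s,t)=\hat g(s)\overline{\hat f(t)}-\hat f(s)\overline{\hat g(t)}$. By the Sidon property,
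\begin{equation}\label{eq:M}
\sum_{s\ne t}|M(s,t)|^2+\Big|\sum_sM(s,s)\Big|^2\le\theta^2 .
\end{equation}
Let $s_1$ and $s_2$ carry the largest and second largest coefficients of $f$ in modulus. Let $f^\circ$ be $f$ with these two terms removed. (If $f$ has one term, then $f^\circ=0$ and the statements about $s_2$ are not needed.) Put $\mu=\hat g(s_1)/\hat f(s_1)$. We have $M(s,s_1)=\overline{\hat f(s_1)}\,(\hat g(s)-\bar\mu\hat f(s))$ and $|\hat f(s_1)|^2\ge1/l$, so
\begin{equation}\label{eq:mu}
\sum_{s\ne s_1}|\hat g(s)-\bar\mu\hat f(s)|^2\le l\theta^2 .
\end{equation}
In particular $\norm{\,|\hat g|-|\mu||\hat f|\,}_2=O(\theta)$ and $\norm g=|\mu|+O(\theta)$. Define $\nu$ and $F^\circ$ from $F,G$ in the same way, so that $\norm G=|\nu|+O(\theta)$. It remains to prove
\begin{equation}\label{eq:goal}
|\mu|=|\nu|+O(\theta).
\end{equation}

Insert \eqref{eq:mu} into the diagonal sum in \eqref{eq:M}, and into the terms $M(s,s_2)$ with $s\ne s_1,s_2$. This gives
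\begin{equation}\label{eq:imag}
(\im\mu)\,(2|\hat f(s_1)|^2-1)=O(\theta),\qquad(\im\mu)\,|\hat f(s_2)|\,\norm{f^\circ}=O(\theta).
\end{equation}
Call $f$ a \emph{beat} if $|\hat f(s_1)|^2\le2/3$ and $\norm{f^\circ}\le1/100$. Note that $|\hat f(s_2)|\ge\norm{f^\circ}/\sqrt l$. So if $f$ is not a beat, \eqref{eq:imag} gives $\im\mu=O(\theta)$, and then \eqref{eq:mu} gives $g=\mu f+O(\theta)$. The same applies to $F$.

\emph{Step 2: one of $f,F$ is not a beat.} The hypotheses and \eqref{eq:goal} are symmetric, so assume that $G=\nu F+O(\theta)$. Then
\[
F(g-\nu f)=(gF-fG)+f(G-\nu F)=O(\theta).
\]
Lemma \ref{lem:product} gives $g=\nu f+O(\theta)$. Taking norms proves \eqref{eq:goal}.

\emph{Step 3: both are beats.} Name the two main frequencies of $f$ so that $s>t$ in their arc, and those of $F$ so that $s'>t'$. The four corresponding coefficients have modulus at least $1/2$. Hence \eqref{eq:imag} gives
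\begin{equation}\label{eq:rest}
(\im\mu)\norm{f^\circ}=O(\theta),\qquad(\im\nu)\norm{F^\circ}=O(\theta).
\end{equation}
Replace $\mu$ by $\bar\mu$ if $s_1=t$, and treat $\nu$ likewise. This does not affect \eqref{eq:goal} or \eqref{eq:rest}. From \eqref{eq:mu} and \eqref{eq:rest} we now have
\[
g=\mu f-2i(\im\mu)\hat f(t)e_t+O(\theta),\qquad G=\nu F-2i(\im\nu)\hat F(t')e_{t'}+O(\theta).
\]
Since $gF-fG=O(\theta)$, it follows that
\[
(\mu-\nu)fF=2i(\im\mu)\hat f(t)e_tF-2i(\im\nu)\hat F(t')e_{t'}f+O(\theta).
\]
Compare coefficients at $s+s'$. Among the four sums of main frequencies, only $s+s'$ itself takes this value, because the arcs are short. So the coefficient of $fF$ has modulus at least $1/4-\norm{f^\circ}-\norm{F^\circ}\ge1/5$. For the same reason, the coefficients of $e_tF$ and $e_{t'}f$ have modulus at most $\norm{F^\circ}$ and $\norm{f^\circ}$, respectively. Therefore
\begin{align*}
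\tfrac15|\mu-\nu|&\le2|\im\mu|\norm{F^\circ}+2|\im\nu|\norm{f^\circ}+O(\theta)\\
&\le2|\im\nu|\norm{F^\circ}+2|\im\mu|\norm{f^\circ}+\tfrac4{100}|\mu-\nu|+O(\theta).
\end{align*}
By \eqref{eq:rest}, $\mu-\nu=O(\theta)$, which proves \eqref{eq:goal}.
\end{proof}

\begin{theorem}[Robustness to slow envelopes]\label{thm:robust}
Let $y\in\cY_l$, and let $y'\in\cM_P$ have norm one. Suppose that $R:[N]\to\R$ satisfies $\Lip(R)\le\epsilon$ and $\norm{y'-Ry}_{[N]}\le\eta$. Then
\[
\norm{a_{y'}-a_y}_2\le
\begin{cases}
C(\eta+\epsilon P^2)&\text{if }N\ge8P^2,\\
C_l(\eta+\epsilon P^{3/2})&\text{if }N\ge8P^4.
\end{cases}
\]
\end{theorem}

Two points matter for the application. The factor $R$ need not be close to a constant. Also, the competitor $y'$ may use every period up to $P$, which is why Algorithm \ref{alg} needs no sparsity constraint.

\begin{proof}
It suffices to find $r\ge0$ such that $\Xi=\norm{\,|\hat y'|-r|\hat y|\,}_2$ obeys the stated bound. Indeed, both signals have norm one, so $|1-r|\le\Xi$ and $\norm{\,|\hat y'|-|\hat y|\,}_2\le2\Xi$. Grouping the frequencies by denominator then gives $\norm{a_{y'}-a_y}_2\le2\Xi$.

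Let $N\ge8P^2$. Apply Lemma \ref{lem:local}(a) to the singletons of $\cF_P$, with $\Delta=P^{-2}$. If $R_I$ is the average of $R$ over $I$, then
\[
|\hat y'(s)-R_I\hat y(s)|\le\norm{\hat y'(s)e_s-R\,\hat y(s)e_s}_I .
\]
So $r=|R_I|$ gives the first bound.

Now let $N\ge8P^4$, and put $\Delta=P^{-3/2}/(3l)\ge1/N$. The spectrum of $y$ lies in a union of $l$ grids $p^{-1}\Z/\Z$ with $p\le P$. Hence an arc shorter than $1/P$ contains at most $l$ of its points. Join two points of this spectrum if their distance is less than $3\Delta$. A connected set of $l+1$ points would lie in an arc shorter than $3l\Delta<1/P$. So each connected component $S_j$ has at most $l$ points.

Let $A_j$ consist of the points of $\cF_P$ at distance less than $\Delta$ from $S_j$, and let $D=\cF_P\setminus\bigcup_jA_j$. The $A_j$ are at mutual distance at least $\Delta$. Each lies in an arc of length at most $(3l-1)\Delta<P^{-3/2}$, so each is Sidon by Lemma \ref{lem:sidon}. Put
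\[
f_j=y_{A_j},\qquad g_j=y'_{A_j},\qquad\rho_j=\norm{g_j-Rf_j}_I,\qquad\rho^2=\sum_j\rho_j^2 .
\]
Apply Lemma \ref{lem:local}(b). Then apply Lemma \ref{lem:local}(a) to $y'-y'_D$, with $\eta+2\norm{y'_D}$ in place of $\eta$. We get
\begin{equation}\label{eq:rho}
\norm{y'_D}+\rho\le C(\eta+l\epsilon P^{3/2}).
\end{equation}

Each $f_j$ is nonzero and $\sum_j\norm{f_j}^2=1$. So some index, which we call $0$, satisfies $\rho_0\le\rho\norm{f_0}$. Fix any $j$, and put
\[
(f,g)=(f_j,g_j)/\norm{f_j},\qquad(F,G)=(f_0,g_0)/\norm{f_0}.
\]
Since $R$ is real, we have on $I$
\begin{align*}
g\bar f-f\bar g&=(g-Rf)\bar f-f\,\overline{(g-Rf)},\\
gF-fG&=(g-Rf)F-f(G-RF),
\end{align*}
and the first identity also holds for $F,G$. The left sides have spectra in $\cF_{P^2}$, and $|I|\ge2P^4$. By \eqref{eq:ls2} and $|f|,|F|\le\sqrt l$, the hypotheses of Lemma \ref{lem:rigid} hold with $\theta=3\sqrt l\,(\rho_j/\norm{f_j}+\rho)$. Thus, with $r=\norm{g_0}/\norm{f_0}$,
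\[
\big\lVert\,|\hat g_j|-r|\hat f_j|\,\big\rVert_2\le C_l(\rho_j+\rho\norm{f_j}).
\]
Square and sum over $j$, and add the frequencies in $D$. This gives $\Xi\le C_l\rho+\norm{y'_D}$, and \eqref{eq:rho} completes the proof.
\end{proof}

We turn to the obstructions. The first shows that the exponent $3/2$ cannot be lowered, even for an infinite record without noise.

\begin{theorem}[Exact ambiguity]\label{thm:fast}
For $0<\beta\le1/2$ there are $y\in\cY_1$, $y'\in\cY_3$, a constant $\Gamma\in[1,1+\beta]$ and an envelope $E:\Z\to[1-\beta,1+\beta]$ such that
\[
\Lip(E)\le C\beta P^{-3/2},\qquad Ey=\Gamma y'\ \text{ on }\Z .
\]
Two periods that are absent from $y$ have strength at least $\beta/3$ in $y'$.
\end{theorem}

\begin{proof}
Let $k$ be the largest odd integer with $k(k+1)/2\le P$, and put $L=(k^3-k)/2$. Then $k\ge5$ and $L\ge cP^{3/2}$. The numbers $(k-1)/L$, $k/L$ and $(k+1)/L$ are the reciprocals of the distinct integers
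\[
k(k+1)/2,\qquad(k^2-1)/2,\qquad k(k-1)/2,
\]
which lie between $10$ and $P$. Let $x_m(n)=\sqrt2\cos(2\pi mn/L)$. Take $y=x_k$ and $E(n)=1+\beta\cos(2\pi n/L)$. Then $Ey=x_k+\frac\beta2(x_{k-1}+x_{k+1})$, which has norm $\Gamma=(1+\beta^2/2)^{1/2}$. Put $y'=Ey/\Gamma$. The two new periods have strength $\beta/(2\Gamma)\ge\beta/3$, and $\Lip(E)\le2\pi\beta/L$.
\end{proof}

This progression has length $2/L=(\sqrt2+o(1))P^{-3/2}$, so the constant in Lemma \ref{lem:sidon} is also best possible. The second obstruction shows that the length $P^4$ is needed.

\begin{theorem}[Ambiguity for order $P^4$ samples]\label{thm:pell}
For $0<\beta\le1/2$ there are $y\in\cY_2$, $y'\in\cY_6$, a constant $\Gamma\in[1,1+\beta]$ and an envelope $E:\Z\to[1-\beta,1+\beta]$ such that
\[
\Lip(E)\le C\beta P^{-2},\qquad|E(n)y(n)-\Gamma y'(n)|\le C\beta|n|P^{-4}\quad(n\in\Z).
\]
Four periods that are absent from $y$ have strength at least $\beta/6$ in $y'$.
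\end{theorem}

We explain the choice of frequencies before giving the proof. The obvious attempt uses $1/P$, $1/(P-1)$ and $1/(P-2)$. These form a progression only up to an error of order $P^{-3}$. We start instead from the identity
\begin{equation}\label{eq:trig}
\sin\big((2+\sqrt3)t\big)+\sin\big((2-\sqrt3)t\big)=4\cos t\,\cos(\sqrt3\,t)\,\sin t .
\end{equation}
The frequencies $\pm1$ and $\pm(2\pm\sqrt3)$ of the three sines are units of $\Z[\sqrt3]$. Good rational approximations to $\sqrt3$ reproduce this pattern at scale $P^{-2}$, with an error that is the square of the scale.

\begin{proof}
Let $\omega=2+\sqrt3$, and write $\omega^j=u+v\sqrt3$ with integers $u,v$, so that $u^2-3v^2=1$. Choose the largest $j$ for which
\[
2u+3v=\tfrac12(\omega^{j+1}+\omega^{-j-1})\le P .
\]
Since $P\ge26$, we have $j\ge2$. By maximality, $\zeta:=\omega^{-2j-1}\le CP^{-2}$. Define
\begin{equation}\label{eq:alpha}
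\alpha(z)=\sqrt3\,\frac{1+z}{1-z}=\sqrt3+2\sqrt3\,z+\frac{2\sqrt3\,z^2}{1-z}.
\end{equation}
If $z=(m-q\sqrt3)/(m+q\sqrt3)$, then $\alpha(z)=m/q$. We use the following six cases.
\[
\begin{array}{c|c|c|c}
m+q\sqrt3&z&m/q&m^2-3q^2\\ \hline
\omega^j&\omega\zeta&u/v&1\\
\sqrt3\,\omega^j&-\omega\zeta&3v/u&-3\\
(3+\sqrt3)\,\omega^j&\zeta&(3u+3v)/(u+3v)&6\\
(1+\sqrt3)\,\omega^j&-\zeta&(u+3v)/(u+v)&-2\\
\omega^{j+1}&\zeta/\omega&(2u+3v)/(u+2v)&1\\
\sqrt3\,\omega^{j+1}&-\zeta/\omega&(3u+6v)/(2u+3v)&-3
\end{array}
\]
The last column is squarefree, so all six fractions are reduced. Their denominators satisfy
\[
4\le v<u<u+v<u+2v<u+3v<2u+3v\le P .
\]
For $\lambda\in\{\omega,1,1/\omega\}$, put
\[
x_\lambda(n)=\cos\big(2\pi\alpha(-\lambda\zeta)n\big)-\cos\big(2\pi\alpha(\lambda\zeta)n\big).
\]
The six cosines lie in six different Ramanujan subspaces, and each has norm $1/\sqrt2$. With $t=4\pi\sqrt3\,\zeta n$ and $\Gamma=(1+\beta^2/8)^{1/2}$, define
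\[
y=x_1,\qquad\Gamma y'=x_1+\frac\beta4(x_\omega+x_{1/\omega}),\qquad E(n)=1+\beta\cos t\,\cos(\sqrt3\,t).
\]
Both signals have norm one. The four new periods have strength $\beta/(4\sqrt2\,\Gamma)\ge\beta/6$. Differentiating in $n$ gives $\Lip(E)\le60\beta\zeta$.

It remains to compare $Ey$ with $\Gamma y'$. If we drop the last term of \eqref{eq:alpha}, then $x_\lambda(n)$ becomes $2\sin(2\pi\sqrt3\,n)\sin(\lambda t)$. Since the cosine is $1$-Lipschitz,
\[
\big|x_\lambda(n)-2\sin(2\pi\sqrt3\,n)\sin(\lambda t)\big|\le\frac{8\pi\sqrt3\,\lambda^2\zeta^2|n|}{1-\omega\zeta}.
\]
Now
\[
Ey-\Gamma y'=\beta\Big(\cos t\,\cos(\sqrt3\,t)\,x_1-\tfrac14(x_\omega+x_{1/\omega})\Big),
\]
and the main terms cancel by \eqref{eq:trig}. We have $\omega^2+\omega^{-2}=14$ and $\omega\zeta\le\omega^{-4}<0.006$. Therefore
\begin{equation}\label{eq:pellerror}
|E(n)y(n)-\Gamma y'(n)|\le\frac{8\pi\sqrt3\,(1+14/4)}{1-\omega\zeta}\,\beta\zeta^2|n|\le200\,\beta\zeta^2|n| .
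\end{equation}
The bound $\zeta\le CP^{-2}$ finishes the proof.
\end{proof}

\begin{theorem}[Minimax error]\label{thm:main}
Let $P\ge26$, $6\le l\le P$, $0<b\le1/2$, $\epsilon\ge0$ and $0\le\eta\le1$. For every $N\ge1$,
\begin{equation}\label{eq:lower}
\Err(N)\ge c\Big(\eta+\min\{b,\epsilon P^{3/2}\}+\min\{b,\epsilon P^2,\eta P^4/N\}\Big).
\end{equation}
For every admissible record of every $y\in\cY_l$, the output of Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:upper}
\norm{\tilde a-a_y}_2\le
\begin{cases}
C\big(\eta+\min\{b,\epsilon P^2\}\big)&\text{if }N\ge8P^2,\\
C_l\big(\eta+\min\{b,\epsilon P^{3/2}\}\big)&\text{if }N\ge8P^4.
\end{cases}
\end{equation}
The first bound is thus optimal up to an absolute constant for $8P^2\le N\le(\eta/b)P^4$. The second is optimal up to a factor $C_l$ for all $N\ge8P^4$.
\end{theorem}

\begin{proof}
If $y$ and $y'$ share an admissible record, then $\Err(N)\ge\frac12\norm{a_y-a_{y'}}_2$. We give such a pair for each nonzero term of \eqref{eq:lower}.

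For the first term, take $y=1$ and $y'(n)=\cos(\eta/2)+(-1)^n\sin(\eta/2)$. They differ pointwise by at most $\eta$, while $a_y(2)=0$ and $a_{y'}(2)\ge\eta/3$.

For the second term, use Theorem \ref{thm:fast} with $\beta=c\min\{b,\epsilon P^{3/2}\}$. For the third, use Theorem \ref{thm:pell} with $\beta=c\min\{b,\epsilon P^2,\eta P^4/N\}$. If $c$ is small enough, then in both cases $Ey$ is an admissible record of $y$ without noise. It is also an admissible record of $y'$, with the constant envelope $\Gamma$ and the noise $Ey-\Gamma y'$. In both cases $\norm{a_y-a_{y'}}_2\ge\beta/3$. This proves \eqref{eq:lower}.

For \eqref{eq:upper} we may assume $\eta\le1/100$, since the error never exceeds $2$. Let $\tilde y=Ey+w$. The pair $(W,z)=(1/E,y)$ is feasible, and its objective value is at most $2\eta$. Take a minimizer $(W,z)$ and put $R=WE$. Then
\[
\norm{z-Ry}_{[N]}\le4\eta,\qquad R\ge\tfrac13,\qquad|R-1|\le4b,\qquad\Lip(R)\le8\epsilon .
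\]
By \eqref{eq:ls1}, $\norm z\ge\sqrt{8/9}\,\big(\tfrac13\sqrt{7/8}-4\eta\big)\ge1/4$. Apply Theorem \ref{thm:robust} to $y'=z/\norm z$ and $R/\norm z$, with $16\eta$ and $32\epsilon$ in place of $\eta$ and $\epsilon$. This gives the bounds involving $\epsilon$. Finally, \eqref{eq:ls1} gives $\norm{z-y}\le C(\eta+b)$, and so
\[
\norm{\tilde a-a_y}_2\le\norm{y'-y}\le2\norm{z-y}\le C(\eta+b).\qedhere
\]
\end{proof}

\begin{corollary}[Three regimes]
There is an absolute $\tau_0>0$ with the following property. For $l\ge6$ and $0<\tau\le\tau_0$ there is $c_1=c_1(l,\tau)>0$ such that, for $b=1/2$ and $0<\eta\le c_1$, the least length $N^*$ with $\Err(N^*)\le\tau$ satisfies
\[
\begin{array}{ll}
\eta P^2/10\le N^*\le8P^2&\text{if }\epsilon\le c_1P^{-2},\\[2pt]
\eta P^4\le N^*\le8P^4&\text{if }P^{-2}\le\epsilon\le c_1P^{-3/2},\\[2pt]
N^*=\infty&\text{if }\epsilon\ge P^{-3/2}.
\end{array}
\]
\end{corollary}

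\begin{proof}
The upper bounds follow from \eqref{eq:upper} when $c_1$ is small. Take $\tau_0<\frac12\min\{c,1\}$, with $c$ as in \eqref{eq:lower}. Then \eqref{eq:lower} gives the lower bounds in the last two lines. For the first line, the signals $\sqrt2\cos(2\pi n/P)$ and $\sqrt2\cos(2\pi n/(P-1))$ differ by at most $10N/P^2$ on $[N]$, and their strength vectors are $\sqrt2$ apart.
\end{proof}

White noise, as in \cite[Theorem 3]{CW}, can be averaged, so it is less harmful than worst-case noise. Without an envelope and with noise variance $\sigma^2$, least squares on $\cM_P$ has mean squared error at most $C\sigma^2P^2/N$ for $N\ge8P^2$, by \eqref{eq:ls1}. An unknown envelope still costs a power of $P$.

\begin{corollary}[White noise]
Take $y,y',E,\Gamma$ from Theorem \ref{thm:pell}, and let $w$ have independent $\mathcal N(0,\sigma^2)$ entries. Any test between the records $Ey+w$ and $\Gamma y'+w$ on $[N]$, with both error probabilities at most $1/4$, requires $N\ge c(\sigma/\beta)^{2/3}P^{8/3}$.
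\end{corollary}

\begin{proof}
The two means are at Euclidean distance at most $C\beta N^{3/2}P^{-4}$. By Pinsker's inequality, the total variation distance between the two laws is at most $C\beta N^{3/2}P^{-4}/\sigma$. Such a test requires this distance to be at least $1/2$.
\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}

We have determined when the smallness assumption in the envelope theorem of \cite{CW} can be replaced by slowness, for a fixed number $l\ge6$ of components and worst-case noise. The spacing $P^{-2}$ of the Farey fractions is not the limiting speed. A real envelope can be removed up to speed of order $P^{-3/2}$ and no further. Crossing the speed $P^{-2}$ raises the required length from order $P^2$ to order $P^4$.

The results have a definite scope. As in \cite[Theorem 1]{CW}, all components share one envelope and their shapes are arbitrary. The signals in Theorems \ref{thm:fast} and \ref{thm:pell} have mean zero. So our lower bounds make no claim about the smaller class of nonnegative inputs, such as the spectrogram slices used in the Ramanujan de-shape.

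Three questions remain. First, we do not know whether $C_l$ can be replaced by an absolute constant. Second, the bounds \eqref{eq:lower} and \eqref{eq:upper} need not match for $(\eta/b)P^4<N<8P^4$, a range that matters when $\eta/b$ tends to zero. Third, the exact exponent under white Gaussian noise is open; we have shown only that it is at least $8/3$.

\end{document}
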